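# Optimal evaluation complexity of derivative-free optimization with learned surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-Free Optimization (DFO) methods can save function evaluations by taking steps on a surrogate model. Taminiau, Massart and Grapiglia proved an $\mathcal O(n\epsilon^{-2})$ evaluation bound for such a method. Their bound improves with the number of successful surrogate steps, but it never falls below order $\epsilon^{-2}$, and the gain is known only after the run. We remove both limitations. First, we certify $t$ surrogate steps with $\mathcal O(\log t)$ evaluations, which gives a smaller bound under the same assumptions. Second, we suppose that an unknown mixture of models, at Kullback–Leibler divergence at most $D$ from a prior, has correlation at least $\alpha$ with the gradient direction. We show that $\mathcal O((1+D)\alpha^{-2}\log(1/\epsilon))$ evaluations then suffice, independently of the dimension $n$. Finally, we prove a matching lower bound for every $n\ge2$ and all small $\epsilon$. It holds even for randomized methods that receive exact gradients.

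## 1 Introduction

We consider the minimization of a function $f:\mathbb R^n\to\mathbb R$, not necessarily convex, with a lower bound $f_{\rm low}$ and an $L$-Lipschitz gradient. Only exact values of $f$ are available. The cost of a method is the number of values it needs to reach an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$ in the Euclidean norm. Given a starting point $x_0$, we write
$$\Delta=f(x_0)-f_{\rm low},\qquad P=L\Delta\epsilon^{-2}.$$
Finite-difference methods [8] and random-direction methods [10] need $\mathcal O(nP)$ evaluations. Xia and Yuan [16] showed that this order is optimal, even for randomized methods, when $n$ is at least of order $P\log P$ (see also [11]). A better bound must therefore involve further information, such as the quality of a surrogate.

Taminiau, Massart and Grapiglia [14] proved a bound of this kind. After each iteration of the method in [8], they train a model by Sobolev learning [5] and follow its gradient for as long as $f$ decreases sufficiently. Let $T(\epsilon)$ be the number of outer iterations and $S$ the average number of successful surrogate steps per iteration. Their Theorem 2.4 bounds the number of evaluations by
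$$4\eta(S)(n+1)C_{\max}\Delta\epsilon^{-2}+(n+1)\log_2\frac{\sigma_{\max}}{\sigma_0}+T(\epsilon),\qquad \eta(S)=\frac{1+\frac{S}{2(n+1)}}{1+S},\tag{1}$$
with constants recalled in Section 2. Since $\eta(S)>1/(2(n+1))$, this is at least of order $\epsilon^{-2}$ even for a perfect model. Moreover, no property of the models is shown to make $S$ large.

Related guarantees are also polynomial in $1/\epsilon$. Bian and Xie [2] studied safeguarded neural surrogates and retained the order $n\epsilon^{-2}$. Ryabchenko, Qian and Mou [13] used directional hints to interpolate, up to logarithms, between $n\epsilon^{-2}$ and $\epsilon^{-2}$. With $K$ linearly independent surrogate gradients, their iterations cost at least $K$ evaluations, and they ask whether online learning can aggregate surrogates optimally. The approach closest to ours is that of Dong, Yang and Ma [6], who feed Gaussian directional derivatives to an online learner. If $f$ belongs to a model class of sequential complexity $\mathcal R$ and has a Lipschitz Hessian, they reach an approximate second-order stationary point with $\widetilde{\mathcal O}(\mathcal R\epsilon^{-8})$ samples, independently of $n$.

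In this paper we first replace $\eta(S)$ in (1) by
$$\eta_*(S)=\frac{1+\frac{\log_2(1+S)}{n+1}}{1+S},\tag{2}$$
which tends to zero as $S$ grows. This requires no new assumption. We then give a training rule whose gain is guaranteed in advance. If some mixture of the models has divergence at most $D\geq1$ from a prior and correlation at least $\alpha$ with the gradient direction, then
$$\mathcal O\left(\frac{D}{\alpha^2}\log\left(2+\frac PD\right)\right)\tag{3}$$
evaluations suffice with constant probability. For $K$ models one can take $D=\ln K$. The objective need not belong to the family, and no single model needs to be accurate. We prove that (3) is optimal, jointly in $D$, $\alpha$ and $P$, once $P$ exceeds a fixed polynomial in $D/\alpha^2$.

Several of our tools are classical. The certification procedure is an unbounded search [1], and bisection is known to give logarithmic complexity for stationarity in one dimension [4]. The training rule uses exponential weights with a margin condition [7, 9] and one-bit Gaussian measurements [12]. The lower bound hides a descending path, as in [3, 15].

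Section 2 presents the certification procedure and the improvement of (1). Section 3 describes the training rule and proves (3). Section 4 contains the lower bounds.

## 2 Surrogate-based heuristic

A trajectory of a surrogate can be computed without evaluating $f$. Instead of checking each of its steps, we check the cumulative decrease at a few indices.

> **Algorithm 1.** $\texttt{Certify}(\{v_t\},\tau)$
>
> **Inputs:** A sequence $\{v_t\}_{t\ge0}$ computable without evaluating $f$, the value $f(v_0)$, and $\tau>0$. An index $t$ is *good* if $f(v_t)\le f(v_0)-t\tau$, and *bad* otherwise.
>
> **Step 1.** Test $t=2^j-1$ for $j=1,2,\dots$ until a bad index is found. Set $t_{\rm lo}=2^{j-1}-1$ and $t_{\rm hi}=2^j-1$.
>
> **Step 2.** While $t_{\rm hi}-t_{\rm lo}>1$, test their midpoint. It replaces $t_{\rm lo}$ if it is good, and $t_{\rm hi}$ otherwise.
>
> **Return** $(v_{t^+},t^+)$, where $t^+=t_{\rm lo}$.

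We call $t^+$ the number of *successful surrogate steps*.

**Assumption A1.** $f(x)\ge f_{\rm low}$ for all $x\in\mathbb R^n$.

**Lemma 2.1.** *Under A1, Algorithm 1 stops after at most $1+2\log_2(1+t^+)$ evaluations, and*
$$f(v_0)-f(v_{t^+})\ge t^+\tau,\qquad f(v_{t^+})-f(v_{t^++1})<\tau.\tag{4}$$
*If each of the first $t$ steps decreases $f$ by at least $\tau$, then $t^+\ge t$.*

*Proof.* Every index above $(f(v_0)-f_{\rm low})/\tau$ is bad, so Step 1 ends at some $j$. The two steps use $j$ and $j-1$ evaluations, and $1+t^+\ge2^{j-1}$. This gives the count. At termination $t^+$ is good and $t^++1$ is bad, which gives (4). In the last statement all indices up to $t$ are good, so $t^++1>t$. ∎

Thus, on any given trajectory, Algorithm 1 certifies at least as many steps as the sequential test of [14]. We insert it into the same base method [8]. Let $g_h(x)$ be the forward-difference gradient, with entries $(f(x+he_j)-f(x))/h$.

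> **Algorithm 2.** Base method with certified surrogate steps
>
> **Step 0.** Choose $x_0$, $\sigma_0\ge\sigma_{\min}>0$ and $\gamma,\epsilon>0$. Set $k=0$.
>
> **Step 1.** Find the smallest integer $i\ge0$ such that, for $s=2^i\sigma_k$, $h=2\epsilon/(5\sqrt n\,s)$ and $g=g_h(x_k)$,
> $$\|g\|\ge\frac{4\epsilon}5\quad\text{and}\quad f(x_k)-f(x_k-g/s)\ge\frac{\|g\|^2}{8s}.$$
> Set $i_k=i$, $s_k=s$ and $x_k^+=x_k-g/s$.
>
> **Step 2.** Let $\{v_t\}$ be any surrogate trajectory with $v_0=x_k^+$, for instance the Armijo trajectory of [14]. Set $(x_{k+1},t_k)=\texttt{Certify}(\{v_t\},\epsilon^2/(\gamma s_k))$.
>
> **Step 3.** Set $\sigma_{k+1}=\max\{s_k/2,\sigma_{\min}\}$, increase $k$ by one and return to Step 1.

**Assumption A2.** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

We will use two standard consequences of A2:
$$|f(x+w)-f(x)-\langle\nabla f(x),w\rangle|\le\frac L2\|w\|^2,\qquad\|g_h(x)-\nabla f(x)\|\le\frac{L\sqrt n\,h}2.\tag{5}$$
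For each of our methods, $T(\epsilon)$ is the first $k$ with $\|\nabla f(x_k)\|\le\epsilon$, and $\mathrm{FE}(\epsilon)$ counts the evaluations in iterations $0,\dots,T(\epsilon)-1$. As in [14], we assume $T(\epsilon)\ge1$ and do not count $f(x_0)$. Put
$$\bar\sigma=\max\{\sigma_0,2L\},\qquad\ell=\log_2(\bar\sigma/\sigma_0),\qquad C=\max\{25/2,\gamma\}\,\bar\sigma.$$

**Lemma 2.2.** *Under A1–A2, every iteration $k<T(\epsilon)$ of Algorithm 2 is well defined, $s_k\le\bar\sigma$, $\sigma_{k+1}\le\bar\sigma$, and*
$$f(x_k)-f(x_{k+1})\ge(1+t_k)\epsilon^2/C.$$

*Proof.* If $s\ge L$, then (5) gives $\|g-\nabla f(x_k)\|\le\epsilon/5$. Hence $\|g\|\ge4\epsilon/5$ and $\langle\nabla f(x_k),g\rangle\ge\frac34\|g\|^2$. By (5), the trial step decreases $f$ by at least $\|g\|^2/(4s)$, so it is accepted. Therefore $s_k=\sigma_k$ or $s_k<2L$, and the bounds on $s_k$ and $\sigma_{k+1}$ follow by induction. Step 1 decreases $f$ by at least $2\epsilon^2/(25s_k)$, and by (4) Step 2 decreases it by at least $t_k\epsilon^2/(\gamma s_k)$. ∎

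**Theorem 2.3.** *Under A1–A2, $T(\epsilon)$ is finite for Algorithm 2. With $S=\frac1{T(\epsilon)}\sum_{k<T(\epsilon)}t_k$, we have $T(\epsilon)\le C\Delta\epsilon^{-2}/(1+S)$ and*
$$\mathrm{FE}(\epsilon)\le2\eta_*(S)(n+1)C\Delta\epsilon^{-2}+(n+1)\ell+T(\epsilon).\tag{6}$$

*Proof.* Summing the decreases in Lemma 2.2 proves the claims about $T=T(\epsilon)$. Iteration $k$ costs at most $(i_k+1)(n+1)+1+2\log_2(1+t_k)$ evaluations, and Step 3 gives $i_k+1\le2+\log_2(\sigma_{k+1}/\sigma_k)$. By telescoping and concavity of the logarithm,
$$\mathrm{FE}(\epsilon)\le2T\,[\,n+1+\log_2(1+S)\,]+(n+1)\ell+T.$$
Substituting the bound on $T$ in the first term gives (6). ∎

The constants in (1) are $\sigma_{\max}=2\bar\sigma$ and
$$C_{\max}=\max\left\{\tfrac{81}8\sigma_{\max},\ \tfrac{81}8L^2/\sigma_{\min},\ \gamma\sigma_{\max}\right\}\ge1.62\,C.$$
Since $\eta_*\le(2/\ln2)\eta<2.89\,\eta$, the leading term of (6) is smaller than that of (1) for every $S\ge0$. Their ratio tends to zero as $S\to\infty$.

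## 3 Surrogate models of the objective

Theorem 2.3 does not say how to obtain long successful trajectories. For this we use the second inequality in (4). It shows that Algorithm 1 returns a point where the surrogate direction fails, and such a point is useful for training.

Let $\{m_\theta\}_{\theta\in\Theta}$ be continuously differentiable models, with $\nabla m_\theta(x)$ jointly measurable. Let $\mu$ be a probability measure on $\Theta$, called the prior. For a probability measure $Q$ on $\Theta$, and with the convention $0/0=0$, define
$$d_\theta(x)=\frac{\nabla m_\theta(x)}{\|\nabla m_\theta(x)\|},\qquad d_Q(x)=\int d_\theta(x)\,dQ(\theta),\qquad\nu(x)=\frac{\nabla f(x)}{\|\nabla f(x)\|}.$$

> **Algorithm 3.** Certified surrogate steps with online training
>
> **Step 0.** Choose $x_0$, $\sigma_0>0$, $\epsilon>0$ and $\alpha\in(0,1]$. Set $\beta=\alpha/16$, $\mu_0=\mu$ and $k=0$.
>
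> **Step 1.** Let $a_k=\beta\epsilon/\sigma_k$, $v_0=x_k$ and $v_{t+1}=v_t-a_kd_{\mu_k}(v_t)$. Set $(x_{k+1},t_k)=\texttt{Certify}(\{v_t\},a_k\beta\epsilon)$.
>
> **Step 2.** Write $x=x_{k+1}$ and $h_k=4^{-k}a_k$. If
> $$f(x)-f(x-h_kd_{\mu_k}(x))>2h_k\beta\epsilon,$$
> set $\sigma_{k+1}=2\sigma_k$ and $\mu_{k+1}=\mu_k$, and go to Step 5.
>
> **Step 3.** *Randomized version:* draw $u\sim\mathcal N(0,I_n)$. Set $z_k=u$ if $f(x+h_ku/\|u\|^2)\ge f(x)$, and $z_k=-u$ otherwise.
> *Deterministic version:* set $z_k=g/\|g\|$, where $g=g_{h_k/\sqrt n}(x)$.
>
> **Step 4.** Set $\sigma_{k+1}=\sigma_k$ and $d\mu_{k+1}(\theta)\propto\exp(\beta\langle d_\theta(x),z_k\rangle)\,d\mu_k(\theta)$.
>
> **Step 5.** Increase $k$ by one and return to Step 1.

When $\nabla m_\theta(x)\ne0$, the exponent in Step 4 equals $-\frac\beta2\|d_\theta(x)-z_k\|^2$ up to a term independent of $\theta$. The update is therefore a form of Sobolev learning with normalized gradients.

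We call $k$ a *learning iteration* if Step 3 is reached and $\|\nabla f(x_{k+1})\|>\epsilon$. This is decided before $u$ is drawn. Let $\mathbb E_k$ denote expectation conditional on the earlier iterations. Put $\kappa=\sqrt{2/\pi}$ in the randomized version and $\kappa=1$ in the deterministic one. Finally, define
$$\omega_k=\min\{1,2^{\ell/2-k-3}\},\qquad\text{so that}\qquad\sum_{k\ge0}\omega_k\le\frac\ell2+2.$$

**Lemma 3.1.** *Under A1–A2, $\sigma_k\le\bar\sigma$ for all $k$, so $\sigma_k$ is doubled at most $\ell$ times. At a learning iteration, with $x=x_{k+1}$,*
$$\langle d_{\mu_k}(x),\nu(x)\rangle\le2\beta+\omega_k,\tag{7}$$
*and every vector $w$ with $\|w\|\le1$ that is fixed before Step 3 satisfies*
$$\mathbb E_k\,e^{\beta\langle w,z_k\rangle}\le1+\beta\kappa\langle w,\nu(x)\rangle+2\beta\omega_k+2\beta^2.\tag{8}$$

*Proof.* Write $d=d_{\mu_k}(x)$ and $\nu=\nu(x)$, and note that $\|d\|\le1$. By (4), $f(x)-f(x-a_kd)<a_k\beta\epsilon$. Then (5) gives $\langle\nabla f(x),d\rangle<\beta\epsilon+La_k/2$. If $\sigma_k\ge L$, another use of (5) yields
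$$f(x)-f(x-h_kd)\le h_k\left(\beta\epsilon+\tfrac12La_k+\tfrac12Lh_k\right)\le2h_k\beta\epsilon.$$
So doubling occurs only when $\sigma_k<L$, which proves the first claim.

Now let $k$ be a learning iteration and put $\zeta=Lh_k/(2\epsilon)$. Since $L\le\bar\sigma/2$, $\beta\le1/16$ and $\sigma_k\ge\sigma_0$, we have $\zeta\le2^{\ell-2k-6}$. Hence
$$\min\{1,\zeta\}\le\min\{1,\sqrt\zeta\}\le\omega_k.$$
The inequality in Step 2 is false, so (5) gives $\langle\nabla f(x),d\rangle\le(2\beta+\zeta)\epsilon$. Together with $\|\nabla f(x)\|>\epsilon$ and $\langle d,\nu\rangle\le1$, this proves (7).

Next we show that
$$\|\mathbb E_kz_k-\kappa\nu\|\le2\omega_k.\tag{9}$$
In the deterministic version, $\|g-\nabla f(x)\|\le\zeta\epsilon$ by (5), and so $\|z_k-\nu\|\le2\min\{1,\zeta\}$. In the randomized version, let $\xi=\langle\nu,u\rangle\sim\mathcal N(0,1)$. By (5),
$$\left|\frac{\|u\|^2}{h_k}\Big(f\big(x+h_ku/\|u\|^2\big)-f(x)\Big)-\|\nabla f(x)\|\,\xi\right|\le\zeta\epsilon.$$
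Thus $z_k=\operatorname{sign}(\xi)u$ whenever $|\xi|>\zeta$. We have $\mathbb E_k[\operatorname{sign}(\xi)u]=\kappa\nu$. For any unit vector $v$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_k\langle v,z_k-\operatorname{sign}(\xi)u\rangle|\le2\,\mathbb E_k\big[|\langle v,u\rangle|\mathbf 1_{|\xi|\le\zeta}\big]\le2\min\{1,\sqrt\zeta\}.$$
This proves (9).

In both versions $\mathbb E_k\cosh(\beta\langle w,z_k\rangle)\le e^{\beta^2/2}\le1+\beta^2$, because $z_k=\pm u$ or $\|z_k\|\le1$. Combining this with (9) and the inequality $e^y\le1+y+2(\cosh y-1)$ gives (8). ∎

The next lemma needs no assumption on the quality of the models. It shows that no mixture of small divergence can remain correlated with the gradient over many learning iterations.

**Lemma 3.2.** *Assume A1–A2 and let $\delta\in(0,1)$. Let $I_k$ be the set of learning iterations $i<k$. With probability at least $1-\delta$, simultaneously for all $k$ and all $Q$,*
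$$\kappa\sum_{i\in I_k}\langle d_Q(x_{i+1}),\nu(x_{i+1})\rangle\le\frac2\beta\left(\mathrm{KL}(Q\|\mu)+\ln\frac2\delta\right)+6\beta|I_k|+5\left(\frac\ell2+2\right).\tag{10}$$

*Proof.* Define
$$G_k(\theta)=\sum_{i\in I_k}\langle d_\theta(x_{i+1}),z_i\rangle,\qquad W_k(\theta)=\sum_{i\in I_k}\langle d_\theta(x_{i+1}),\nu(x_{i+1})\rangle,\qquad\Omega_k=\sum_{i\in I_k}\omega_i.$$
Here and in the statement, the run is regarded as ending at its first $\epsilon$-stationary iterate, after which $I_k$ stays constant. Until then, $d\mu_k\propto e^{\beta G_k}d\mu$. Consider
$$U_k=\int e^{\beta G_k-4\beta^2|I_k|-3\beta\Omega_k}\,d\mu,\qquad V_k=\int e^{\beta\kappa W_k-\beta G_k-2\beta^2|I_k|-2\beta\Omega_k}\,d\mu.$$
Both start at one and change only at learning iterations. At such an iteration, integrate (8) with $w=d_\theta(x_{k+1})$ against $\mu_k$ and use (7). This gives
$$\mathbb E_k[U_{k+1}/U_k]\le(1+4\beta^2+3\beta\omega_k)\,e^{-4\beta^2-3\beta\omega_k}\le1.$$
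Similarly, (8) with $w=-d_\theta(x_{k+1})$ and $1+y\le e^y$ give $\mathbb E_kV_{k+1}\le V_k$.

By the maximal inequality for nonnegative supermartingales, with probability at least $1-\delta$ both processes stay below $2/\delta$. For bounded measurable $\Phi$, the Donsker–Varadhan inequality states that
$$\int\Phi\,dQ\le\mathrm{KL}(Q\|\mu)+\ln\int e^\Phi\,d\mu.$$
Apply it to the exponents in $U_k$ and $V_k$ and add the results. The terms in $G_k$ cancel, and division by $\beta$ gives (10). ∎

Let $X_\epsilon=\{x:f(x)\le f(x_0),\ \|\nabla f(x)\|>\epsilon\}$.

**Assumption A3.** There is a probability measure $Q$ with $\mathrm{KL}(Q\|\mu)\le D$ such that $\langle d_Q(x),\nu(x)\rangle\ge\alpha$ for all $x\in X_\epsilon$.

Algorithm 3 uses $\alpha$, but it does not use $Q$, $D$, $L$ or $\Delta$.

**Theorem 3.3.** *Assume A1–A3. For $\delta\in(0,1)$, put*
$$D_\delta=D+\ln\frac2\delta,\qquad R=\frac{128D_\delta}{\alpha^2}+\frac{8\ell}\alpha.$$
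*With probability at least $1-\delta$, Algorithm 3 satisfies $T(\epsilon)\le R$ and*
$$\mathrm{FE}(\epsilon)\le R\left[r+2+2\log_2\left(1+\frac{2\bar\sigma\Delta}{D_\delta\,\epsilon^2}\right)\right].\tag{11}$$
*Here $r=1$ in the randomized version. In the deterministic version $r=n$, and the bounds hold with certainty.*

*Proof.* Work on the event of Lemma 3.2, and take any finite $T$ with $1\le T\le T(\epsilon)$. The values $f(x_k)$ are nonincreasing, so $x_0,\dots,x_{T-1}\in X_\epsilon$. Apply (10) with $k=T-1$ and the measure $Q$ of A3. Since $\kappa\alpha\ge12\beta$, we obtain
$$|I_{T-1}|\le\frac{D_\delta}{3\beta^2}+\frac5{6\beta}\left(\frac\ell2+2\right)\le\frac{86D_\delta}{\alpha^2}+\frac{7\ell+27}\alpha.$$
Each iteration $k\le T-2$ is a learning iteration or doubles $\sigma_k$. Hence $T\le|I_{T-1}|+\ell+1\le R$, where we used $28\le42\ln2$. It follows that $T(\epsilon)\le R$.

Now set $T=T(\epsilon)$. By (4), iteration $k$ decreases $f$ by at least $t_k\beta^2\epsilon^2/\bar\sigma$. Therefore
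$$\sum_{k<T}t_k\le Y:=\frac{256\,\bar\sigma\Delta}{\alpha^2\epsilon^2}.$$
Iteration $k$ costs at most $r+2+2\log_2(1+t_k)$ evaluations. By concavity,
$$\mathrm{FE}(\epsilon)\le T\,[\,r+2+2\log_2(1+Y/T)\,].$$
The right-hand side increases with $T$, and $Y/R\le2\bar\sigma\Delta/(D_\delta\epsilon^2)$. This proves (11). In the deterministic version, an event of positive probability is certain. ∎

With $\sigma_0=2L$ and fixed $\delta$, the randomized version attains (3). The proof uses only the average correlation at the learning iterates, so the mixture may be wrong elsewhere. If $\alpha$ is unknown, one can run copies with parameters $2^{-j}$, $j\ge1$, and give copy $j$ a share $1/(j(j+1))$ of the evaluations. This costs a factor $\mathcal O(\log^2(2/\alpha))$.

The two theorems can be combined by alternating evaluations between Algorithms 2 and 3. The resulting method needs at most twice the bound (6) on every run, whether or not A3 holds. Under A3 it also needs at most twice the bound (11), with probability at least $1-\delta$.

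**Finite families.** For $K$ models with the uniform prior, every $Q$ has $\mathrm{KL}(Q\|\mu)\le\ln K$. It is therefore enough that some convex combination of the $K$ directions has correlation $\alpha$ on $X_\epsilon$. The cost of aggregation is logarithmic in $K$.

**Shallow neural networks and radial basis functions.** Let $\mu$ be uniform on $\Theta=[-B,B]^p$, and suppose that
$$\|\nabla m_\theta(x)-\nabla m_{\theta'}(x)\|\le\Lambda\|\theta-\theta'\|_\infty\quad\text{whenever }f(x)\le f(x_0).$$
Such a $\Lambda$ exists for Gaussian radial basis functions with fixed centers. It also exists for networks with smooth activations if the sublevel set is bounded.

Suppose that some $\theta^*$ satisfies $\|\nabla m_{\theta^*}-\nabla f\|\le\frac12\|\nabla f\|$ on $X_\epsilon$. Every $\theta\in\Theta$ with $\|\theta-\theta^*\|_\infty\le\epsilon/(4\Lambda)$ then has relative gradient error at most $3/4$ there, so $\langle d_\theta,\nu\rangle\ge\sqrt7/4>1/2$. Taking $Q$ uniform on these parameters gives A3 with
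$$\alpha=\tfrac12,\qquad D=p\ln(1+8B\Lambda/\epsilon).$$
With the other constants fixed, the randomized bound is $\mathcal O(p\log^2(1/\epsilon))$.

## 4 Lower complexity bounds

In this section a method may be randomized, and it knows the models, the prior and all constants. Except in Proposition 4.4, each query returns both $f(x)$ and $\nabla f(x)$. An output point is counted as a query.

### 4.1 Hard instances

We construct a valley in the plane that shifts sideways at $M$ hidden places. Finding each place requires a search, while describing it with correlation $\alpha$ costs only $\mathcal O(\alpha^2)$ in divergence.

Fix integers $M,q\ge1$, and put $N=4M3^q$ and $H=2MN^2$. For $1\le i\le M$ and $1\le j\le N$, the *slot* $(i,j)$ is the interval $(s_{ij},s_{ij}+2N)$, where $s_{ij}=2N((i-1)N+j-1)$. Let $\chi(t)=\min\{1,\max\{0,t\}\}$ and $\psi=3\chi^2-2\chi^3$. For $\theta\in\{0,1\}^{M\times N}$, define
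$$c_\theta(s)=\sum_{i,j}\theta_{ij}\,j\,\psi\left(\frac{s-s_{ij}}{2N}\right).$$
The slots are disjoint, so $|c_\theta'|\le1$ everywhere and $|c_\theta''|\le1$ almost everywhere. Define $A$, $b$ and $E$ by
$$A(0)=0,\quad A'(s)=2\chi(s+1)-1,\qquad b(0)=2,\quad b'(s)=2\chi(s+1)-2\chi(s-H),$$
$$E(y)=\tfrac14\big(\sqrt{1+y^2}-1\big).$$
Then $A\ge-1/4$, $1\le b\le2H+3$, $E\ge0$ and $|E'|\le1/4$. The models are
$$m_\theta(s,y)=A(s)+E(y)-b(s)\cos^2\big(\pi(y-c_\theta(s))\big).$$
A slot that does not contain $s$ contributes an integer to $c_\theta(s)$ and zero to $c'_\theta(s)$. By periodicity, the models have the following *locality property*: their value and gradient at $(s,y)$ depend only on the bit of the slot containing $s$, and on no bit if there is no such slot.

For $J\in\{1,\dots,N\}^M$, let $\theta^J_{ij}=1$ exactly when $j=J_i$, and write $c=c_{\theta^J}$. Let $\phi(t)=\cos^2(\pi t)$ for $|t|\le1/2$ and $\phi(t)=0$ otherwise. The objective and its valley are
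$$F_J(s,y)=A(s)+E(y)-b(s)\phi(y-c(s)),\qquad\mathcal V_J=\{(s,y):|y-c(s)|<1/2\}.$$
On $\mathcal V_J$ we have $F_J=m_{\theta^J}$. Elsewhere, $F_J$ has the value and gradient of the *background* $A+E$. The starting point is the origin. Let $\xi_{ij}(\theta)=1$ if $\theta_{ij}=\theta^J_{ij}$, and $\xi_{ij}(\theta)=-1$ otherwise.

**Lemma 4.1.** *For every $J$ the following hold.*

*(i) $\nabla F_J$ is $100H$-Lipschitz, and $F_J(0)-\inf F_J\le3H$.*

*(ii) If $\|\nabla F_J(s,y)\|\le1/25$, then $s>H$ and $(s,y)\in\mathcal V_J$.*

*(iii) If $\int\xi_{ij}\,dQ\ge\alpha$ for all $i,j$, then $\langle d_Q,\nu\rangle\ge\alpha$ wherever $F_J\le F_J(0)$ and $\nabla F_J\ne0$.*

*Proof.* (i) All the functions involved are continuously differentiable with Lipschitz derivatives. Almost everywhere, $|\phi'|\le\pi$, $|\phi''|\le2\pi^2$, $|E''|\le1/4$, and $|A''|,|b'|,|b''|\le2$. The product and chain rules bound the Lipschitz constant of $\nabla F_J$ by
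$$2+\tfrac14+2+4\sqrt2\,\pi+(2H+3)(4\pi^2+\pi).$$
This is at most $100H$ because $H\ge288$. Also, $F_J(0)=-2$ and $F_J\ge-\frac14-(2H+3)$.

(ii) First let $s\le0$, so that $c=c'=0$. If $|y|\le1/6$, then $\phi(y)\ge3/4$ and
$$\partial_sF_J=2\chi(s+1)(1-\phi(y))-1\le-1/2.$$
If $|y|>1/6$, the terms $E'(y)$ and $-b\phi'(y)$ of $\partial_yF_J$ do not have opposite signs. Hence $|\partial_yF_J|\ge1/(4\sqrt{37})>1/25$.

Next let $0\le s\le H$. With $\phi$ evaluated at $y-c(s)$,
$$\partial_sF_J+c'\partial_yF_J=1-2\phi+c'E'.$$
If $|1-2\phi|\ge1/2$, this gives $\|\nabla F_J\|\ge1/(4\sqrt2)$. Otherwise $|\phi'|=2\pi\sqrt{\phi(1-\phi)}>2$, and $|\partial_yF_J|\ge2b-1/4>1$.

Finally, if $s>H$ and $(s,y)\notin\mathcal V_J$, then $\partial_sF_J=1$.

(iii) Outside $\mathcal V_J$ we have $F_J\ge-1/4>F_J(0)$. Thus the point lies in $\mathcal V_J$, where $\nu=d_{\theta^J}$. If $s$ is in slot $(i,j)$, locality gives $\langle d_\theta,\nu\rangle\ge\xi_{ij}(\theta)$, and we integrate against $Q$. If $s$ is in no slot, then $d_\theta=\nu$ for all $\theta$. ∎

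**Lemma 4.2.** *Let $J$ be uniformly distributed. For any method applied to $F_J$, the probability that one of its first $Mq$ queries has gradient norm at most $1/25$ is at most $1/8$.*

*Proof.* By conditioning on its random seed, we may assume that the method is deterministic. At a fixed point there are at most three possible answers: the background answer and, by locality, two model answers.

Split the queries into $M$ consecutive blocks of length $q$, and put $H_i=2iN^2$. Consider a modified run in which a query in block $i$ receives the true answer if $s\le H_i$, and the background answer otherwise. The answers up to the end of block $i$ then depend only on $J_1,\dots,J_i$.

Condition on $J_1,\dots,J_{i-1}$. The queries of block $i$ lie in a fixed set of at most $1+3+\dots+3^{q-1}<3^q/2$ points. Take one of these points with $s>H_i$. Then $c(s)$ equals $J_i$ plus a quantity that depends only on the other entries of $J$. Given those entries, at most one value of $J_i$ puts the point in $\mathcal V_J$. So the point lies in $\mathcal V_J$ with probability at most $1/N$.

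By a union bound, except with probability $M3^q/(2N)=1/8$, no block $i$ contains a query in $\mathcal V_J$ with $s>H_i$. On this event every modified answer is true, so the modified run coincides with the real one. Since $H_i\le H$, Lemma 4.1(ii) completes the proof. ∎

### 4.2 Optimality

**Theorem 4.3.** *Let $n\ge2$, $L,\Delta,\epsilon>0$ and $P=L\Delta\epsilon^{-2}$.*

*(a) Let $0<\alpha\le1/2$, $D\ge1$ and $P\ge10^{12}(D/\alpha^2)^7$. There are a finite model family and a prior with the following property. For every method there is an $f$ satisfying A1–A3 with these constants such that, with probability at least $7/8$, none of the first*
$$\frac{D\ln P}{200\,\alpha^2}$$
*queries is $\epsilon$-stationary.*

*(b) Let $0<\alpha\le1/4$, $K\ge2$ and $10^{12}(\alpha^{-2}\ln K)^7\le P\le K$. The same holds for a list of $K$ models with the uniform prior and $D=\ln K$, with probability at least $3/4$ and with $\ln K\ln P/(3000\,\alpha^2)$ queries.*

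*Proof.* Let $M\ge1$ be any integer with $P\ge10^{12}M^7$, and take
$$q=\left\lfloor\log_{81}\frac P{2\cdot10^8M^6}\right\rfloor.$$
The argument of the logarithm is at least $81P^{1/7}$, so $q\ge1$ and $q\ge(\ln P)/31$. Put $L_0=100H$, $\Delta_0=3H$ and $\epsilon_0=1/25$. Since $H=32M^39^q$,
$$L_0\Delta_0\epsilon_0^{-2}=187500H^2=1.92\cdot10^8M^681^q\le P.\tag{12}$$
With $\lambda=L\epsilon_0/(L_0\epsilon)$, define
$$f_J(x)=\frac{\epsilon^2L_0}{\epsilon_0^2L}\,F_J(\lambda[x]_1,\lambda[x]_2),$$
and rescale the models in the same way. Gradients are multiplied by $\epsilon/\epsilon_0$. By Lemma 4.1(i) and (12), $\nabla f_J$ is $L$-Lipschitz and $f_J(0)-\inf f_J\le\Delta$. By Lemma 4.2, $Mq$ queries find an $\epsilon$-stationary point with probability at most $1/8$ when $J$ is uniform. It remains to choose $M$ and verify A3.

For $a\in(0,1/2]$, let $\mu^a$ and $Q_J^a$ be product measures on the bits. Under $\mu^a$, each bit is zero with probability $(1+a)/2$. Under $Q^a_J$, each bit agrees with $\theta^J$ with that probability. Then $\int\xi_{ij}\,dQ^a_J=a$, and the two measures differ in exactly $M$ factors.

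(a) Take the prior $\mu^\alpha$ and $M=\lfloor D/(3\alpha^2)\rfloor\ge D/(6\alpha^2)$. Then
$$\mathrm{KL}(Q_J^\alpha\|\mu^\alpha)=M\alpha\ln\frac{1+\alpha}{1-\alpha}\le3M\alpha^2\le D.$$
By Lemma 4.1(iii), every $f_J$ satisfies A3. Some $J$ has success probability at most $1/8$, and $Mq\ge D\ln P/(186\alpha^2)$.

(b) Take $a=2\alpha$ and $M=\lfloor\ln K/(44\alpha^2)\rfloor$. Since $K\ge10^{12}$ and $\alpha\le1/4$, we have $M\ge\ln K/(88\alpha^2)$ and $\alpha^{-2}\le2M$. The density $\rho_J=dQ_J^a/d\mu^a$ satisfies
$$\int\rho_J^2\,d\mu^a=\left(1+\frac{4a^2}{1-a^2}\right)^M\le e^{22\alpha^2M}\le\sqrt K.$$
Draw $K$ parameters independently from $\mu^a$. For fixed $J$, consider the $MN+1$ sample means of $\rho_J$ and of the products $\rho_J\xi_{ij}$. Their expectations are $1$ and $2\alpha$, respectively. By Chebyshev's inequality, the probability that one of them deviates by more than $\alpha/2$ is at most
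$$\frac{4(MN+1)}{\alpha^2\sqrt K}\le\frac{16M^2N}{\sqrt K}\le\frac H{\sqrt P}<\frac12,$$
where we used $N\ge12M$ and (12).

If there is no such deviation, weights proportional to $\rho_J$ give each $\xi_{ij}$ a mean of at least $(3\alpha/2)/(1+\alpha/2)\ge\alpha$. By Lemma 4.1(iii), $f_J$ then satisfies A3 for the sampled list, with $D=\ln K$. Consequently, some fixed list works for at least half of all $J$. The average success probability over those $J$ is at most $1/4$, and $Mq\ge\ln K\ln P/(2728\alpha^2)$. ∎

In these ranges, Theorems 3.3 and 4.3 show that the minimax complexity, for success probability $3/4$, is
$$\Theta\left(\frac D{\alpha^2}\log\frac{L\Delta}{\epsilon^2}\right),$$
with absolute constants. Exact gradients therefore save at most a constant factor over function values. The deterministic version of Algorithm 3 is also optimal once $\ln P\ge n$. Its dependence on $n$ cannot be removed in general.

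**Proposition 4.4.** *Let $n\ge2$, $\epsilon=1/2$, and $m_j(x)=-[x]_j$ for $j=1,\dots,n$, with the uniform prior. For every deterministic method that uses only function values, there is an $f$ satisfying A1–A3 with $L=1$, $\Delta=1/2$, $\alpha=1/\sqrt2$ and $D=\ln n$, for which none of the first $\lfloor n/2\rfloor$ queries is $\epsilon$-stationary.*

*Proof.* Take $x_0=0$ and answer $1/2$ to each of these queries. Let $\Pi$ be the orthogonal projector onto the complement of their span. Its trace is at least $n/2$, so $\|\Pi e_j\|^2\ge1/2$ for some $j$. Put
$$v=\frac{\Pi e_j}{\|\Pi e_j\|},\qquad f(x)=\tfrac12\max\{0,1-\langle v,x\rangle\}^2.$$
At every query, $f=1/2$ and $\|\nabla f\|=1$. Wherever $\nabla f\ne0$, we have $\langle d_j,\nu\rangle=[v]_j\ge1/\sqrt2$, so A3 holds with $Q$ concentrated on $j$. ∎

On this class, the randomized version of Algorithm 3 needs only $\mathcal O(\log n)$ evaluations.

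## 5 Concluding remarks

Certifying surrogate steps by doubling and bisection improves the bound of [14] under its original assumptions and removes its $\epsilon^{-2}$ floor. Combined with exponential weights, it gives a bound that is known in advance, independent of the dimension and logarithmic in $1/\epsilon$. This second bound requires A3, and it is optimal up to an absolute constant in the ranges of Theorem 4.3.

These results concern exact evaluations of $f$. They do not count work on the models: a surrogate trajectory may have order $\epsilon^{-2}$ steps, and the averages in Algorithm 3 may be expensive for large families. Efficient implementations, noisy values, and the exact complexity for small $P$ are not addressed here.
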